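# Truncated No Free Lunch and a Threshold for Description Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpened No Free Lunch theorem is reconsidered for search that stops $k$ evaluations short of exhausting a space of $N$ points. Within the permutation closure of a single function, it is asked how much description length can be saved while all algorithms still perform exactly alike. A threshold $\kappa$ is found for every such closure; for one-to-one functions, $\kappa = 2\sqrt N+1$. Let $0<\varepsilon<1$ be fixed and let $N$ be large. If $k\le(1-\varepsilon)\kappa$, then no subset and no weighting of the closure saves more than $O(\varepsilon^{-1}\log N)$ bits. If $k\ge(1+\varepsilon)\kappa$, then some weighting saves $\Omega(\varepsilon^3k)$ bits. The latter examples are weighted, although all but an exponentially small (in $k$) fraction of their functions can be given equal weight.

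## 1 Introduction

Schumacher, Vose and Whitley [14] proved that all blackbox algorithms perform alike over a set of functions exactly when the set is closed under permutation. The closure $[f]$ of a single function is thus a smallest set over which a No Free Lunch result holds, and describing its members takes about $\log_2|[f]|$ bits. Unequal weights do not help, since they must be constant on $[f]$ [8]. These conclusions concern algorithms that run until the search space is exhausted. For shorter runs, restricted forms of No Free Lunch are known to hold over smaller sets [7] [17].

This paper determines how early search may stop before the conclusion about description length fails. Let the domain have $N$ points, and let the values of $f$ occur with multiplicities $n_1\ge\dots\ge n_q\ge1$. For weightings of $[f]$, the critical number of omitted evaluations is asymptotically

$$\kappa=\min_{u>n_1}\left(u+\sum_{c=1}^q\frac{n_c}{u-n_c}\right). \tag{1}$$

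When the number omitted is smaller than $\kappa$ by a fixed factor, only $O(\log N)$ bits can be saved. When it is larger by a fixed factor, $\Omega(\kappa)$ bits can be saved, and $\kappa\ge2\sqrt N$.

The closest earlier work concerns one-to-one functions, where the sets in question are the $(N-k)$-wise uniform families of permutations. The general lower bound on their size given in [10] and [15] is $N!/k!$. For $k=(2-\varepsilon)\sqrt N$, that bound leaves room for a saving of order $\sqrt N\log N$ bits. It is improved here to $N!/N^{O(1/\varepsilon)}$. Bounds of a similar kind for orthogonal arrays are due to Friedman [4] and Bierbrauer [2].

In the other direction, Kuperberg, Lovett and Peled [10] relate the number of independent constraints on such a family to longest increasing subsequences, whose typical length is about $2\sqrt N$ [11] [16]. They also note that Carathéodory's theorem gives weighted solutions of small support. For one-to-one functions, examples above the threshold can therefore be assembled from known facts. What is added here is a lower bound that reaches the same threshold, together with an elementary proof of both directions for every class $[f]$.

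## 2 Truncated Search Framework

### 2.1 Definitions

Let $\mathcal X$ and $\mathcal Y$ be finite sets, and let $N=|\mathcal X|$. An *algorithm* is a deterministic rule that chooses an unvisited point of $\mathcal X$ from the points and values seen so far. The *performance vector* $V_m(A,g)$ lists the first $m$ values seen by algorithm $A$ on the function $g:\mathcal X\to\mathcal Y$. A permutation $\sigma$ of $\mathcal X$ acts on functions by $\sigma g=g\circ\sigma^{-1}$.

Fix $f$, and let $C=[f]$ be the set of all $\sigma f$. Name the values of $f$ as $1,\dots,q$, so that value $c$ has multiplicity $n_c$. The expression minimized in (1) is at least $u+N/u$, and at $u=n_1+\sqrt N$ it is at most $n_1+2\sqrt N$. Hence

$$\max(n_1,2\sqrt N)\le\kappa\le n_1+2\sqrt N. \tag{2}$$

A *weighting* is a nonnegative vector $w\in\mathbb R^C$ whose entries sum to 1. A nonempty set $F\subset C$ is identified with the weighting that is uniform on $F$. The uniform weighting of $C$ is denoted by $\bar w$.

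Define the *description length* of $w$ to be

$$H(w)=-\sum_{g\in C}w(g)\log w(g),$$

with logarithms to base 2. To within one bit, this is the least average length of a prefix-free code for functions drawn from $w$. For a set $F$ it equals $\log|F|$, the quantity used in [14].

### 2.2 No Free Lunch for Truncated Search

Say that a *No Free Lunch result holds over $w$ for $m$ steps* if, for every $y\in\mathcal Y^m$, the total weight of

$$\{g\in C: V_m(A,g)=y\} \tag{3}$$

does not depend on $A$. Equivalently, every real-valued measure of the first $m$ values has the same weighted average for all algorithms.

Throughout, $1\le k\le N$. Define the *saving* by

$$D_k=\log|C|-\min_w H(w),$$

where the minimum is over the weightings for which a No Free Lunch result holds for $N-k$ steps.

For $K\subset\mathcal X$, let $S_K$ be the sum of all permutations that fix every point outside $K$. Here a permutation acts on vectors by sending the basis vector $e_g$ to $e_{\sigma g}$. Note that $S_K/|K|!$ is an orthogonal projection.

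A *$K$-cell* is a nonempty set consisting of all functions in $C$ with prescribed values outside $K$. The $K$-cells are the orbits of the permutations of $K$. Thus $S_Kh=0$ if and only if $h$ sums to zero on every $K$-cell.

**LEMMA1:** A No Free Lunch result holds over $w$ for $N-k$ steps if and only if $S_K(w-\bar w)=0$ for every $K\subset\mathcal X$ of size $k$.

**Proof:** Let $m=N-k$. The vector $y$ determines the points visited by $A$, so the set (3) is either empty or a $K$-cell with $|K|=k$. Its size is the number of arrangements of the values left over after $y$, which does not depend on $A$. If $w$ and $\bar w$ give the same weight to every such cell, a No Free Lunch result follows.

Conversely, suppose a No Free Lunch result holds, and let $Z$ be a $K$-cell with $|K|=k$. Then $Z$ has the form (3) for some $y$ and an algorithm that begins by enumerating $\mathcal X\setminus K$. Each $\sigma Z$ has that form for the same $y$ and a permuted enumeration (this is the duality of [14]). Hence all the sets $\sigma Z$ have equal weight. Averaging over $\sigma$ shows that this weight is $|Z|/|C|$. □

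A cell has at most $\min(k!,q^k)$ members, and no function outweighs its cell. This gives the counting bound

$$D_k\le\log\min(k!,q^k). \tag{4}$$

## 3 NFL and Eigenvalues

In this section the conditions of LEMMA1 are expressed in terms of a single matrix.

Adjoin a new point $*$ to $\mathcal X$, and introduce a new value $0$ with multiplicity $n_0=1$. Let $C^+$ be the set of functions on $\mathcal X\cup\{*\}$ that take each value $c\in\{0,\dots,q\}$ exactly $n_c$ times. Then $|C^+|=(N+1)|C|$. Identify $C$ with the members of $C^+$ having value $0$ at $*$, and extend vectors on $C$ by zero. The operators $S_K$ are defined on $\mathbb R^{C^+}$ as before, including for sets that contain $*$.

Define

$$J=\sum_{x\in\mathcal X}(x\ {*}),$$

where $(x\ {*})$ exchanges the values at $x$ and $*$. The matrix $J$ is symmetric and nonnegative, its row sums are $N$, and it commutes with the permutations of $\mathcal X$. It is a Jucys–Murphy element, whose moments were used by Biane [1] and Okounkov [13] to study random Young diagrams. The next lemma can be deduced from the representation theory of such elements, but a direct proof is short.

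**LEMMA2:**

(a) If $v\in\mathbb R^{C^+}$ and $S_Kv=0$ for every $K\subset\mathcal X$ of size $k$, then $\langle v,Jv\rangle\le(k-1)\|v\|^2$.

(b) If $h\in\mathbb R^C$ is orthogonal to every eigenvector of $J$ with eigenvalue at least $k$, then $S_Kh=0$ for every $K\subset\mathcal X$ of size $k$.

**Proof:** With $K$ ranging over subsets of $\mathcal X$, put

$$P_r=\sum_{|K|=r}S_K,\qquad Q_r=\sum_{|K|=r}S_{K\cup\{*\}}.$$

These matrices are symmetric and positive semidefinite. The matrix $Q_0$ is the identity $I$, and $P_{N+1}=Q_{N+1}=0$. For $0\le r\le N$,

$$Q_r(J-rI)=Q_{r+1}-P_{r+1}=(J-rI)Q_r. \tag{5}$$

To verify this, expand $Q_rJ$ into terms $S_{K\cup\{*\}}(x\ {*})$. A term with $x\in K$ equals $S_{K\cup\{*\}}$, so these terms total $rQ_r$. For $x\notin K$, put $L=K\cup\{x\}$. The term is then the sum of the permutations of $L\cup\{*\}$ that send $*$ to $x$. Summing over $x\in L$ with $L$ fixed gives $S_{L\cup\{*\}}-S_L$. This proves the first equality, and the second is its transpose.

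Note also that $S_Kv=0$ implies $S_{K\cup\{*\}}v=0$, because $S_{K\cup\{*\}}S_K=|K|!\,S_{K\cup\{*\}}$.

(a) The vectors satisfying the hypothesis form a subspace preserved by $J$, so this subspace has an orthonormal basis of eigenvectors. Suppose one of them, $v$, has eigenvalue $\lambda>k-1$. By (5),

$$\langle v,Q_{r+1}v\rangle\ge(\lambda-r)\langle v,Q_rv\rangle.$$

Applying this for $r=0,\dots,k-1$ gives $\langle v,Q_kv\rangle>0$. But $Q_kv=0$, a contradiction.

(b) Suppose the conclusion fails. Let $r\ge k$ be the largest size of a set $K\subset\mathcal X$ with $S_Kh\ne0$. Then $P_{r+1}h=Q_{r+1}h=0$, so (5) gives $JQ_rh=rQ_rh$. A permutation that moves $*$ carries $C$ into its complement, and therefore

$$\langle h,Q_rh\rangle=\langle h,P_rh\rangle=\frac1{r!}\sum_{|K|=r}\|S_Kh\|^2>0.$$

Thus $Q_rh$ is an eigenvector with eigenvalue $r\ge k$ that is not orthogonal to $h$, a contradiction. □

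## 4 Sharpening Truncated No Free Lunch

The lower bound follows a method from coding theory, due to Friedman and Tillich [5] and to Navon and Samorodnitsky [12]. Each function is replaced by a nonnegative vector that is supported near it and is stretched by $J$. The task is to make the stretching factor nearly $\kappa$ for arbitrary multiplicities.

**LEMMA3:** Let $s\ge1$ be an integer, and let $\theta=\kappa-\kappa/s-s-1$. There are nonzero nonnegative vectors $t_g\in\mathbb R^{C^+}$, one for each $g\in C$, with the following properties.

1. $t_{\sigma g}=\sigma t_g$ for every permutation $\sigma$ of $\mathcal X$.
2. Each $z\in C^+$ lies in the support of at most $(N+1)^s$ of them.
3. $Jt_g\ge\theta t_g$ in every coordinate.

**Proof:** Put $\delta=\kappa/s$ and $u_j=n_1+j\delta$. A *path* for $g$ is a sequence $p=\langle x_0,\dots,x_j\rangle$ in $\mathcal X$, with $0\le j\le s$, whose values $c_i=g(x_i)$ are distinct and satisfy $c_0=1$.

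Let $z_p$ be obtained from $g$ by exchanging the value at $*$ with those at $x_0,\dots,x_j$ in turn. Thus

$$z_p(x_0)=0,\qquad z_p(x_i)=c_{i-1}\ \ (1\le i\le j),\qquad z_p(*)=c_j,$$

and $z_p$ agrees with $g$ elsewhere. Given $g$ and $z_p$, the path can be recovered: $x_0$ holds the value $0$, and $x_i$ is the unique altered point of $\mathcal X$ holding $c_{i-1}$. One may therefore define

$$t_g(z_p)=\prod_{i=1}^j\frac1{u_i-n_{c_i}},$$

with $t_g$ zero elsewhere. Property 1 is immediate.

For property 2, note that $z_p$ determines $x_0$, and that $z_p$ together with $x_1,\dots,x_j$ determines $g$. There are at most $1+N+\dots+N^s\le(N+1)^s$ possibilities.

Property 3 needs checking only at the points $z_p$. Consider the contributions of points $x\in\mathcal X$ to the ratio $(Jt_g)(z_p)/t_g(z_p)$. All are nonnegative.

- Each of the $n_{c_j}-1$ points $x\ne x_j$ with $g(x)=c_j$ contributes 1, since the exchange leaves $z_p$ unchanged.
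- The point $x_j$ contributes at least $u_j-n_{c_j}$. For $j\ge1$ the exchange shortens the path, and for $j=0$ this quantity is zero.
- If $j<s$, each point with $g(x)=c\notin\{c_0,\dots,c_j\}$ extends the path and contributes $1/(u_{j+1}-n_c)$.

For $j=s$ the ratio is at least $u_s-1\ge\kappa-1\ge\theta$.

For $j<s$, each of the $j+1$ values $c$ already used satisfies $n_c/(u_{j+1}-n_c)\le n_1/((j+1)\delta)$. By (1) and (2), the ratio is at least

$$\begin{aligned}
u_j-1+\sum_{c=1}^q\frac{n_c}{u_{j+1}-n_c}-\frac{n_1}{\delta}
&\ge u_j-1+(\kappa-u_{j+1})-s\\
&=\theta.
\end{aligned}$$

This proves property 3. □

**THEOREM1:** Let $s\ge1$ be an integer with $k\le\kappa-\kappa/s-s-1$. If a No Free Lunch result holds over a weighting $w$ of $C$ for $N-k$ steps, then

$$\sum_{g\in C}w(g)^2\le\frac{(N+1)^{s+1}}{|C|}.$$

Consequently $D_k\le(s+1)\log(N+1)$, and any set $F\subset C$ over which such a result holds has at least $|C|/(N+1)^{s+1}$ members.

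**Proof:** Let $T$ be the linear map sending $e_g$ to $t_g$. By property 1 it commutes with the permutations of $\mathcal X$. Put

$$v=Tw,\qquad v_0=T\bar w,\qquad v_1=v-v_0.$$

By LEMMA1, $S_Kv_1=0$ for every $K\subset\mathcal X$ of size $k$. Both $v_0$ and $Jv_0$ are fixed by the projection $S_K/k!$, so both are orthogonal to $v_1$.

Property 3 gives $Jv\ge kv\ge0$ in every coordinate. Since the eigenvalues of $J$ are at most $N$, LEMMA2(a) yields

$$\begin{aligned}
k\|v\|^2\le\langle v,Jv\rangle&=\langle v_0,Jv_0\rangle+\langle v_1,Jv_1\rangle\\
&\le N\|v_0\|^2+(k-1)\|v\|^2.
\end{aligned}$$

Hence $\|v\|^2\le N\|v_0\|^2$.

All the $t_g$ have the same squared norm $\tau>0$. Because they are nonnegative, $\|v\|^2\ge\tau\sum_gw(g)^2$. By property 2 and the Cauchy–Schwarz inequality in each coordinate,

$$\|v_0\|^2\le\frac{(N+1)^s}{|C|^2}\sum_g\|t_g\|^2=\frac{(N+1)^s\tau}{|C|}.$$

Combining these three inequalities proves the first assertion. The others follow because $H(w)\ge-\log\sum_gw(g)^2$ by Jensen's inequality. □

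## 5 NFL over Small Weighted Sets

This section shows that the range of $k$ in THEOREM1 is asymptotically best possible. The first step is to bound the diagonal of the powers of $J$, which will imply that few eigenvalues are much larger than $\kappa$.

**LEMMA4:** For every $z\in C^+$ and every integer $r\ge0$,

$$\langle e_z,J^re_z\rangle\le(\sqrt\kappa+\sqrt r)^{2r}.$$

**Proof:** The case $r=0$ is trivial, so let $r\ge1$. Put $\delta=\sqrt{rn_1}$, and let $u$ exceed the minimizer in (1) by $\delta$. Put $\gamma_c=1/(u-n_c)$ for $0\le c\le q$. Then

$$u+\sum_{c=1}^qn_c\gamma_c\le\kappa+\delta,\qquad n_c\gamma_c\le\frac{n_1}\delta\quad(0\le c\le q). \tag{6}$$

For $y\in C^+$, call a point $x\in\mathcal X$ *altered* if $y(x)\ne z(x)$. Let $a_c$ be the number of altered points with $z(x)=c$, and let $a=\sum_ca_c$. Define

$$\phi(y)=\prod_{c=0}^qa_c!\,\gamma_c^{a_c}.$$

Let $b=y(*)$. The contributions of points $x\in\mathcal X$ to $(J\phi)(y)/\phi(y)$ are as follows.

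- An unaltered point with $z(x)=b$ contributes 1. There are at most $n_b$ such points.
- An altered point with $z(x)=b$ is restored by the exchange and contributes $1/(a_b\gamma_b)$. These points total at most $u-n_b$.
- An unaltered point with $z(x)=c\ne b$ becomes altered and contributes $(a_c+1)\gamma_c$. There are at most $n_c$ such points for each $c$.
- An altered point with $z(x)\ne b$ stays altered and contributes 1. There are at most $a$ such points.

When $a\le r-1$, it follows from (6) and (2) that

$$\begin{aligned}
\frac{(J\phi)(y)}{\phi(y)}&\le u+\sum_{c=0}^q(a_c+1)n_c\gamma_c+a\\
&\le\kappa+\delta+\frac{(a+1)n_1}{\delta}+a\\
&\le\kappa+2\sqrt{rn_1}+r\ \le\ (\sqrt\kappa+\sqrt r)^2.
\end{aligned}$$

The vector $J^je_z$ is nonnegative and is supported on functions with at most $j$ altered points. Hence for $0\le j<r$,

$$\langle J^{j+1}e_z,\phi\rangle=\langle J^je_z,J\phi\rangle\le(\sqrt\kappa+\sqrt r)^2\langle J^je_z,\phi\rangle.$$

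Since $\phi$ is positive and $\phi(z)=1$, iterating this inequality proves the lemma. □

**THEOREM2:** Let $\kappa<k\le N$, and put

$$\eta=8(N+1)\exp\left(-\frac{(\sqrt k-\sqrt\kappa)^3}{4\sqrt k}\right).$$

For every integer $M$ with $1\le M\le|C|$, there is a weighting of $C$ such that

1. a No Free Lunch result holds over it for $N-k$ steps, and
2. no weight exceeds $1/M$, and all but at most $\eta|C|$ of the nonzero weights equal $1/M$.

For $M=1$ the weighting is supported on at most $\eta|C|$ functions. Thus $D_k\ge\log(1/\eta)$.

**Proof:** Let $E$ be the span of the eigenvectors of $J$ with eigenvalue at least $k$, and let $d$ be its dimension. The constant vector has eigenvalue $N$, so it lies in $E$ and $d\ge1$.

Put $\Delta=\sqrt k-\sqrt\kappa$, and let $r$ be the largest even integer not exceeding $\Delta^2/4$. Since $r$ is even, the trace of $J^r$ is at least $dk^r$. By LEMMA4,

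$$\frac d{|C^+|}\le\left(1-\frac\Delta{2\sqrt k}\right)^{2r}\le\exp\left(-\frac{r\Delta}{\sqrt k}\right)\le\exp\left(2-\frac{\Delta^3}{4\sqrt k}\right).$$

Therefore $d\le\eta|C|$.

Consider the polytope of vectors $w\in\mathbb R^C$ with entries in $[0,1/M]$ for which $w-\bar w$ is orthogonal to $E$. It contains $\bar w$. Its members are weightings, because $E$ contains the constant vector. By LEMMA2(b) and LEMMA1, they all satisfy assertion 1.

Let $w$ be a vertex of the polytope. Suppose more than $d$ of its entries lay strictly between $0$ and $1/M$. Some nonzero vector supported on those entries would then be orthogonal to $E$, and $w$ could be moved along it in both directions. That is impossible at a vertex, so assertion 2 holds.

When $M=1$, either $w$ is supported on one function or all its nonzero entries are below 1. In both cases its support has size at most $d$. □

The weights can be made almost all equal at little cost. If $\eta\le1$, take $M=\lceil\sqrt\eta\,|C|\rceil$. Since $\eta|C|\ge1$, the support has between $M$ and $3\sqrt\eta\,|C|$ members. All but a fraction $\sqrt\eta$ of them have the same weight.

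## 6 Problem Description Length

The two theorems together locate the point at which substantial compression becomes possible.

**COROLLARY ("Threshold"):** Let $0<\varepsilon<1$ and $1\le k\le N$. The following hold for every class $[f]$.

(a) If $N\ge16/\varepsilon^4$ and $k\le(1-\varepsilon)\kappa$, then

$$D_k\le\frac4\varepsilon\log(N+1).$$

(b) If $k\ge(1+\varepsilon)\kappa$, then

$$D_k\ge\frac{\varepsilon^3k}{256}-\log(N+1)-3.$$

**Proof:** For (a), take $s=\lceil2/\varepsilon\rceil$, so that $\kappa/s\le\varepsilon\kappa/2$. By (2), $\kappa\ge8/\varepsilon^2$, and hence $s+1\le4/\varepsilon\le\varepsilon\kappa/2$. THEOREM1 now applies.

For (b), concavity gives $1-(1+\varepsilon)^{-1/2}\ge\varepsilon/4$ for $0\le\varepsilon\le1$. Thus $\sqrt k-\sqrt\kappa\ge\varepsilon\sqrt k/4$, and THEOREM2 applies. □

Suppose the search points are strings of $\ell$ bits, so that $N=2^\ell$, and let $\varepsilon$ be fixed. The saving in (a) is at most linear in $\ell$, whereas the saving in (b) is exponential in $\ell$. By (4), the bound in (b) is within a factor $O(\log k)$ of the truth for large $N$, and within a constant factor when $q$ is bounded.

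For much smaller $k$, the saving is at most one bit. The next result is an analogue of the bound of Fon-Der-Flaass [3] on correlation immunity, and of its extension by Khalyavin (see [9]).

**THEOREM3:** If $(k-1)^3<N$, then $D_k\le1$. If also $k\ge2$ and $f$ is one-to-one, then $D_k=1$, and this saving is attained by a set.

**Proof:** Three standard facts about the symmetric group are used. Every finite-dimensional real representation is a direct sum of Specht modules. The Specht module of a diagram with $j$ columns contains a nonzero vector fixed by all permutations of some set of $j$ points. That module is spanned by polytabloids, and each polytabloid comes with a partition of $\mathcal X$ into $j$ blocks such that every transposition within a block negates it.

Let $U$ consist of the vectors in $\mathbb R^C$ annihilated by every $S_K$ with $|K|=k$. This space is invariant under permutations. By the facts above, it is spanned by vectors having such a partition into at most $k-1$ blocks.

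Take any three of these vectors. Since $N>(k-1)^3$, some two points share a block in all three partitions. Transposing them negates the entrywise product of the three vectors, so that product sums to zero. By linearity, $\sum_gh(g)^3=0$ for every $h\in U$.

Now let a No Free Lunch result hold over $w$ for $N-k$ steps, and put $h=|C|(w-\bar w)$. Then $h\in U$, $h\ge-1$, and $\sum_gh(g)=0$. Hence

$$0\le\sum_g(1+h(g))(1-h(g))^2=|C|-\sum_gh(g)^2.$$

It follows that $\sum_gw(g)^2\le2/|C|$, and so $D_k\le1$.

If $f$ is one-to-one and $k\ge2$, the set $\{\sigma f:\sigma\text{ even}\}$ contains exactly half of every cell. By LEMMA1 it attains the bound. □

## 7 Equivalence Class Examples

For one-to-one functions, (1) gives $\kappa=2\sqrt N+1$. This is the incompressible class of [14]. Its description length remains $\log N!-O(\log N)$ even if algorithms need only perform alike until $1.99\sqrt N$ points are left. If $2.01\sqrt N$ points may be left, then $\Omega(\sqrt N)$ bits can be saved.

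If every value occurs $b$ times, then $\kappa=b+2\sqrt N$.

Next, let one value occupy a plateau of $\lceil\alpha\sqrt N\rceil$ points, with $\alpha>0$ fixed, and let all other values be distinct. Then

$$\frac\kappa{\sqrt N}\longrightarrow\begin{cases}2&\text{if }\alpha\le1,\\ \alpha+1/\alpha&\text{if }\alpha\ge1.\end{cases}$$

The lower estimate comes from minimizing $u+N/u$ over $u>n_1$. The upper estimate comes from taking $u=\max(n_1,\sqrt N)+N^{1/4}$ in (1). A single plateau therefore has no first-order effect until it exceeds $\sqrt N$ points. Variational formulas of this type, with similar changes of regime, are familiar from inhomogeneous growth models [6].

Finally, suppose $n_1/\sqrt N\to\infty$, as happens for Boolean functions. By (2), $\kappa=(1+o(1))n_1$. Here the lower bound has a simpler explanation. If $k\le n_1$, then every function is constant on some $k$ points and so forms a cell by itself, which gives $D_k=0$. For such classes, THEOREM2 shows that this elementary range is asymptotically best possible.

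## 8 Conclusions

For weightings of a single permutation closure, the description length forced by exact No Free Lunch survives the omission of $(1-\varepsilon)\kappa$ evaluations, up to $O(\varepsilon^{-1}\log N)$ bits. For fixed $\varepsilon$ and large $N$, it does not survive the omission of $(1+\varepsilon)\kappa$ evaluations. The threshold $\kappa$ depends only on the multiplicities of the function values, through (1).

The lower bounds on description length apply to ordinary sets as well as to weightings. The examples above the threshold may need unequal weights on a small fraction of their functions, and it is not shown that ordinary sets attain the same threshold. Nor is a lower bound claimed for unions of several classes, where a truncated performance vector need not reveal the class it came from.
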